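\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mT}{^{\mathrm T}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rf}{\rho_{\mathrm f}}
\newcommand{\ri}{\rho_{\mathrm i}}
\newcommand{\rr}{\rho_{\mathrm r}}

\begin{document}

\title{\LARGE\bf Safety-Critical Adaptive Control with Unknown Parameter Rates:\\ An Exact Condition and Its Limits under Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when an uncertain nonlinear system can be kept in a compact safe set, with a positive robustness margin, by a controller that knows no bound on the rate of the system's parameter. The parameter is a bounded Lipschitz signal in a known, possibly unbounded set that is connected by Lipschitz paths. It may enter nonlinearly and need not be matched. For exact state measurements and a compact input set, we prove that adaptive controllers have the same supremal margin as controllers that measure the parameter. This margin is given by a barrier condition for frozen parameter values, and a switching architecture with bounded switching rate attains every smaller margin. In contrast, under any measurement noise or delay, no deterministic controller that must handle all finite rates exceeds the margin of robust control. For Lipschitz plants with compact parameter and input sets, we quantify this change through the product of the noise level $\nu$ and the rate $r$. Up to terms that vanish with $\nu$, the loss of margin is at most of order $(\nu r)^{1/2}$ for input-affine plants with a polytopic input set, and $(\nu r)^{1/(m+2)}$ for general plants with $m$ inputs. Both exponents are sharp in the worst case over plants. An example illustrates the results.
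\end{abstract}

\section{Introduction}

Safety-critical applications ask an adaptive controller to respect state constraints while it is still learning. A designer would like this guarantee without knowing how large the uncertainty is or how fast it changes, and without tuning an adaptation rate. Arabi, Garg, and Panagou \cite{source} pursue this goal by confining the state to a tube around a nonlinear reference model, extending set-theoretic model reference adaptive control \cite{settheoretic}. Their uncertainty is a bounded weight with a bounded but unknown rate, and their adaptation rate grows near the boundary of the tube. The result requires matched, linearly parameterized uncertainty, an unconstrained input of known sign, and a projection set that contains the true weight.

Other approaches relax some of these requirements. Adaptive control barrier functions \cite{taylor,racbf,ucbf} give sufficient conditions for constant, linearly entering parameters, and select the adaptation gain from a bound on the parameter error; see \cite{kamaldar,backup} for recent developments. Funnel control \cite{funnel,lanza} and deadzone-adapted control \cite{dads} need no bounds on the uncertainty, but use structural properties such as a known relative degree, together with large inputs. An obstruction to competing safely with an oracle that knows the realized model is studied in \cite{saligrama}. These works leave open the question behind \cite{source}: for which systems can safety be guaranteed when the parameter rate is finite but unknown?

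Our contribution is an exact answer, for general nonlinear plants with a compact safe set and a connected parameter set.
\begin{itemize}
\item With exact state measurements and a compact input set, not knowing the parameter costs no robustness margin (Theorem~\ref{t:main}). Safety with a positive margin is possible if and only if there is one barrier set that works for each frozen parameter value, the input being allowed to depend on that value. The proposed controller uses the model only through this set. The condition remains sufficient for unbounded input sets.
\item With a compact input set and any noise or delay, a deterministic controller that is safe for all finite rates exists only if the barrier can be held by inputs that do \emph{not} depend on the parameter (Theorem~\ref{t:collapse}). The whole advantage of adaptation over robust control then disappears.
\item For Lipschitz plants with compact parameter and input sets, the advantage is recovered when the noise level $\nu$ and the product $\nu r$ are small, where $r$ is the rate. The exponents of this recovery are sharp in the worst case. For input-affine plants with convex input sets and parameter sets of finite path diameter, the advantage is lost when $r$ and $\nu r$ are large (Theorems~\ref{t:product} and~\ref{t:sharp}).
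\end{itemize}

The closest earlier work is in differential games. Our two barrier conditions are margin versions of the discriminating and leadership domains of \cite{cardaliaguet}, and aiming at a nearest safe point is the method of \cite{krasovskii}. Kryazhimskii \cite{kryazhimskii} and later authors \cite{serkov,gomoyunov} showed that strategies with memory approach the value of nonanticipative strategies when the disturbance lies in an unknown $L^p$-compact set. Those results concern a finite horizon and are limits under refinement of a time partition, whose required fineness depends on the unknown set. Theorem~\ref{t:main} gives one controller for all rates and for all time. Discarding candidates that violate a decay test, and retuning at prescribed error levels, are ideas from switching adaptive control \cite{fu,miller,angeli}. The scale $(\nu r)^{1/2}$ is familiar from differentiation of noisy signals \cite{levant}, and our lower bound adapts the hidden-bump construction for continuum-armed bandits \cite{kleinberg}.

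\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the closed unit ball, $(\cdot)\mT$ for the transpose, and $\dist(x,K)$ for the distance from $x$ to a set $K$. For $S\subset\R^n$ and $\delta\ge0$, let $S_\delta\triangleq\{x:x+\delta\B\subset S\}$. The supremum of an empty set of margins is zero.

\begin{definition}
Let $K\subset\R^n$ be compact. A point $p\in K$ and a unit vector $\xi$ form a \emph{normal pair} of $K$ if $\dist(p+\ell\xi,K)=\ell$ for some $\ell>0$.
\end{definition}

Expanding $\|z-p-\ell\xi\|^2\ge\ell^2$ gives
\begin{equation}\label{e:prox}
\xi\mT(z-p)\le\|z-p\|^2/(2\ell),\qquad z\in K.
\end{equation}
If $p$ is a point of $K$ nearest to $x\notin K$, then $p$ and $(x-p)/\|x-p\|$ form a normal pair. Ties between nearest points are broken lexicographically.

\section{Problem Formulation}

Consider the uncertain nonlinear system
\begin{equation}\label{e:plant}
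\dot x(t)=f(x(t),u(t),\theta(t)),\qquad x(0)=x_0,
\end{equation}
with state $x\in\R^n$, input $u\in U\subset\R^m$, unknown parameter $\theta\in\Theta\subset\R^s$, and safe set $S\subset\R^n$.

\begin{assumption}\label{a:plant}
The set $S$ is compact, and $U$ and $\Theta$ are nonempty and closed. The map $f$ is continuous, and is locally Lipschitz in $x$ uniformly on compact sets of $(u,\theta)$.
\end{assumption}

\begin{assumption}\label{a:path}
Any two points of $\Theta$ are joined by a Lipschitz path in $\Theta$.
\end{assumption}

Both assumptions hold throughout. To measure robustness, we allow model errors of size $\delta\ge0$ inside and outside $f$:
\begin{equation}\label{e:pert}
\dot x=F(x,u,\omega)\triangleq f(x+a,u,\theta)+d,
\end{equation}
where $\omega=(\theta,a,d)\in\Omega_\delta\triangleq\Theta\times\delta\B\times\delta\B$. A signal $\omega:[0,\infty)\to\Omega_\delta$ is \emph{admissible} if it is bounded and Lipschitz, and its Lipschitz constant is its \emph{rate}. The control objective is $x(t)\in S_\delta$ for all $t\ge0$. For $\delta=0$, this is safety of \eqref{e:plant}.

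We compare two kinds of controllers. The first measures all of the uncertainty.

\begin{definition}
An \emph{informed controller} assigns to each admissible $\omega$ a measurable input with values in $U$, such that $u|_{[0,t]}$ depends only on $\omega|_{[0,t]}$. We require $\|u(t)\|\le\beta(\|\theta(t)\|)$ for some nondecreasing function $\beta$, which is automatic if $U$ is compact. The controller is \emph{$\delta$-safe} if it meets the objective for every admissible $\omega$. The supremum of such $\delta$ over all informed controllers is $\ri$.
\end{definition}

The second sees only a measurement $y$ of the state.

\begin{definition}\label{d:fb}
A \emph{feedback controller} is a deterministic causal map from Borel signals $y$ to locally bounded measurable inputs with values in $U$. A \emph{history} on $[0,t]$ at noise level $\nu\ge0$ consists of an admissible $\omega$, a signal $y$, and the resulting $u$ and $x$, with $\|y-x\|\le\nu$ on $[0,t]$. The controller is \emph{$\delta$-safe at $(\nu,r)$} if every history with rate at most $r$ ends in $S_\delta$. The value $r=\infty$ allows every finite rate. For $\nu=0$, the map need only be defined on continuous $y$, and each admissible $\omega$ must produce exactly one history on each $[0,t]$. The supremum of such $\delta$ over all feedback controllers is $\rho(\nu,r)$.
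\end{definition}

Thus $\rho(0,\infty)$ is the supremal margin of adaptive control with exact state measurements, when nothing is known about the uncertainty beyond $\Theta$. We will characterize it by a condition that involves no signals.

\begin{definition}
A compact set $K$ with $x_0\in K\subset S_\delta$ is a \emph{frozen barrier} of margin $\delta$ if, for every normal pair $(p,\xi)$ of $K$ and every $\omega\in\Omega_\delta$,
\begin{equation}\label{e:frozen}
\inf_{u\in U}\xi\mT F(p,u,\omega)\le0.
\end{equation}
It is a \emph{robust barrier} of margin $\delta$ if, for every normal pair, a single $u\in U$ satisfies $\xi\mT F(p,u,\omega)\le0$ for all $\omega\in\Omega_\delta$. The suprema of the margins of such sets are $\rf$ and $\rr$, respectively.
\end{definition}

\begin{remark}
Let $K=\{h\ge0\}$ be compact, contain $x_0$, and lie in the interior of $S$, where $h$ is continuously differentiable. Let $\Theta$ be compact. Suppose that for each $x$ with $h(x)=0$ and each $\theta\in\Theta$, some $u\in U$ gives $\nabla h(x)\mT f(x,u,\theta)>0$. By compactness, $K$ is then a frozen barrier of positive margin. So \eqref{e:frozen} is a nonsmooth form of the control barrier function condition, checked as if the parameter were known.
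\end{remark}

\begin{lemma}\label{l:aim}
Let $K$ be a frozen barrier of margin $\delta$, and let $0<\dist(x,K)\le\epsilon\le\delta$. Let $p\in K$ be nearest to $x$, and $\xi=(x-p)/\|x-p\|$. Then
\[
\inf_{u\in U}\xi\mT F(x,u,\omega)\le-\epsilon,\qquad\omega\in\Omega_{\delta-\epsilon}.
\]
If $K$ is a robust barrier of margin $\delta$, one $u$ achieves this bound for all such $\omega$.
\end{lemma}

\begin{proof}
The point $\omega'=(\theta,\,a+x-p,\,d+\epsilon\xi)$ lies in $\Omega_\delta$, and $F(p,u,\omega')=F(x,u,\omega)+\epsilon\xi$. Apply the barrier condition to $\omega'$.
\end{proof}

\section{Adaptive Control Architecture with the Informed Safety Margin}\label{s:arch}

In this section, we construct a controller from a compact set $K\ni x_0$, a performance bound $\epsilon>0$, and a sequence $u^1,u^2,\dots$ that is dense in $U$. It uses no other information about the plant.

The controller runs through \emph{stages} $j=1,2,\dots$, with
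\begin{equation}\label{e:stage}
\epsilon_j=\epsilon(1-2^{-j}),\quad T_j=2^{-j},\quad \kappa_j=\epsilon\,4^{-j-1}.
\end{equation}
Stage $j$ ends, and stage $j+1$ begins at once, when $\dist(x,K)$ reaches $\epsilon_{j+1}$. Within stage $j$, a \emph{round} starts whenever none is in progress and $\dist(x,K)\ge\epsilon_j$. Outside rounds, $u=u^1$.

A round that starts at $t_0$ lasts for time $T_j$, unless the stage ends first. It selects as reference state the point $p\in K$ nearest to $x(t_0)$, and monitors
\begin{equation}\label{e:psi}
\psi(t)=\|x(t)-p\|+\tfrac{\epsilon}{2}(t-t_0).
\end{equation}
The inputs $u^1,\dots,u^{2^j}$ are applied in order. The current input is \emph{discarded} in favor of the next when $\psi$ has risen by $\kappa_j$ since that input was adopted. The last input is never discarded. If a measured signal exhausts all stages, we set $u=u^1$ thereafter; the proof below shows that this does not occur in closed loop.

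\begin{theorem}\label{t:main}
Consider \eqref{e:pert} subject to Assumptions~\ref{a:plant} and~\ref{a:path}.
\begin{itemize}
\item[(i)] If some informed controller is $\delta$-safe, then there is a frozen barrier of margin $\delta$.
\item[(ii)] Let $K$ be a frozen barrier of margin $\delta$, and $0<\epsilon\le\delta$. For every bounded, uniformly continuous $\omega$ with values in $\Omega_{\delta-\epsilon}$, the proposed controller gives a unique solution, and $\dist(x(t),K)<\epsilon$ for all $t\ge0$. Only finitely many stages occur, so the input and its number of switches per unit time are bounded. In particular, the controller is $(\delta-\epsilon)$-safe at $(0,\infty)$.
\item[(iii)] If $U$ is compact, then $\rho(0,\infty)=\ri=\rf$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $K$ be the closure of the set of states that the informed controller reaches, over all times and all admissible $\omega$. Then $K$ is compact and $x_0\in K\subset S_\delta$. Suppose that \eqref{e:frozen} fails for a normal pair $(p,\xi)$ and some $\omega^*=(\theta^*,a^*,d^*)$. The set $U^*=\{u\in U:\|u\|\le\beta(\|\theta^*\|)\}$ is compact. Hence there are $c,\varrho,M>0$ such that
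\[
\xi\mT F(x,u,\omega^*)\ge c,\qquad\|F(x,u,\omega^*)\|\le M
\]
for $\|x-p\|\le\varrho$ and $u\in U^*$.

Take reached states $x_k\to p$, reached at times $t_k$ under signals $\omega_k$. After $t_k$, redefine $\omega_k$ so that it follows a Lipschitz path to $\omega^*$ and stays there. The new signal is admissible, and the motion up to $t_k$ is unchanged. The path is compact, so the input and the velocity are bounded along it, independently of how fast it is traversed. We traverse it so fast that the state moves by at most $1/k$.

Fix $\tau\in(0,\varrho/(2M))$, and let $z_k\in K$ be the state a time $\tau$ after the arrival at $\omega^*$. Any limit point $z\in K$ of $z_k$ satisfies
\[
\xi\mT(z-p)\ge c\tau,\qquad\|z-p\|\le M\tau.
\]
For small $\tau$, this contradicts \eqref{e:prox}.

(ii) Each stage uses finitely many inputs, switches finitely often on bounded intervals, and keeps $x$ in $K+\epsilon\B$. The solution is therefore unique and continues until the stage ends. It suffices to find a stage that, if reached, never ends.

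Let $\Omega'\subset\Omega_{\delta-\epsilon}$ be a compact set containing the range of $\omega$. Let $Z$ be the compact set of triples $(x,p,\omega')$ with $p\in K$, $\omega'\in\Omega'$, and
\[
\epsilon/2\le\|x-p\|=\dist(x,K)\le\epsilon.
\]
Define
\[
\phi_i(x,p,\omega')=\frac{(x-p)\mT}{\|x-p\|}F(x,u^i,\omega').
\]
By Lemma~\ref{l:aim} and density, each point of $Z$ has an index $i$ with $\phi_i<-3\epsilon/4$. By compactness, the indices $i\le I$ suffice for some finite $I$. Let $M$ bound $\|F\|$ on $(K+\epsilon\B)\times\{u^1,\dots,u^I\}\times\Omega'$.

The functions $\phi_1,\dots,\phi_I$ are uniformly continuous near $Z$, and $\omega$ is uniformly continuous. Hence there is $T^*>0$ with the following property. If $i\le I$ and $\phi_i<-3\epsilon/4$ at $(x',p,\omega(t_0))\in Z$, then
\begin{equation}\label{e:good}
\phi_i(x,p,\omega(t))\le-\epsilon/2
\end{equation}
whenever $\|x-x'\|\le MT^*$ and $0\le t-t_0\le T^*$.

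Choose $j$ with $2^j\ge I$ and $T_j\le T^*$. Consider a round of stage $j$ that starts at $t_0$ with $\dist(x(t_0),K)=\epsilon_j$, as the first round does. Choose $i\le I$ with $\phi_i<-3\epsilon/4$ at $(x(t_0),p,\omega(t_0))$. Until $u^i$ is discarded, only $u^1,\dots,u^i$ are used, so $\|\dot x\|\le M$. By \eqref{e:good}, $\dot\psi\le0$ while $u^i$ is applied. Therefore $u^i$ is never discarded.

Each earlier input raises $\psi$ by at most $\kappa_j$. Throughout the round,
\[
\psi(t)\le\epsilon_j+2^j\kappa_j=\epsilon_j+\epsilon\,2^{-j-2}<\epsilon_{j+1}.
\]
Since $\dist(x,K)\le\psi$, the stage does not end during the round. At the end of the round,
\[
\dist(x,K)\le\epsilon_j+\epsilon\,2^{-j-2}-\epsilon T_j/2<\epsilon_j.
\]
The next round, if there is one, again starts at distance $\epsilon_j$. By induction, stage $j$ never ends. Safety follows from $K+\epsilon\B\subset S_{\delta-\epsilon}$.

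(iii) Parts (i) and (ii) give $\ri\le\rf\le\rho(0,\infty)$. By causality and uniqueness of histories, the closed-loop input of a feedback controller depends nonanticipatively on $\omega$. For compact $U$, this defines an informed controller, so $\rho(0,\infty)\le\ri$.
\end{proof}

\begin{remark}
The proof of (ii) is unchanged if a bounded, locally Lipschitz nominal feedback with values in $U$ is applied outside rounds. The architecture then acts as a safety filter that leaves the nominal law untouched until $\dist(x,K)$ reaches $\epsilon/2$. Part (ii) does not use Assumption~\ref{a:path}.
\end{remark}

\begin{remark}
The error dynamics of \cite{source} have the form
\[
\dot e=f_0(e,x_{\mathrm r},c)+D\big(\Lambda u+W\mT\sigma(e+x_{\mathrm r})\big).
\]
Take $e$ as the state, $\theta=(x_{\mathrm r},c,\Lambda,W)$, and $U=\R^m$. Suppose that the data are locally Lipschitz, that $\theta(\cdot)$ is bounded and uniformly continuous with $|\det\Lambda|$ bounded away from zero, and that $(x_{\mathrm r},c)$ stays in a compact set on which the nominal Lyapunov inequality of \cite[Assumption~3]{source} holds. Let $K\ni e(0)$ be a compact sublevel set of that Lyapunov function, with positive level, inside a tube of constant radius.

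At a normal pair with $D\mT\xi\ne0$, the infimum in \eqref{e:frozen} is $-\infty$. At the other normal pairs the uncertain terms vanish, and $\xi\mT f_0$ is uniformly negative. So $K$ is a frozen barrier of positive margin. Theorem~\ref{t:main}(ii) enforces the tube with no projection bounds and no knowledge of $\sigma$ or of the sign of $\Lambda$.
\end{remark}

\begin{remark}
If $U$ is compact and $f=f_1(x,\theta)+Du$ with $D$ constant and known, then frozen and robust barriers coincide. By Theorem~\ref{t:main}, $\rho(0,\infty)=\rr$ for these plants. When the rate is unknown, adaptation can thus improve the worst-case margin only if the uncertainty interacts with the input.
\end{remark}

\section{Performance Guarantees under Measurement Noise}

The controller of Section~\ref{s:arch} may need to detect arbitrarily small changes in the state. We now show that this is unavoidable for any design that improves on robust control.

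\begin{theorem}\label{t:collapse}
Let $U$ be compact and $\nu>0$. If a feedback controller is $\delta$-safe at $(\nu,\infty)$, then there is a robust barrier of margin $\delta$. In particular, $\rho(\nu,\infty)\le\rr$. A robust barrier of margin $\delta$ also exists if a controller is $\delta$-safe at $(0,\infty)$ and has a delay $\tau_0>0$, meaning that $u|_{[0,t+\tau_0]}$ depends only on $y|_{[0,t]}$.
\end{theorem}

\begin{proof}
Let $K$ be the closure of the set of end states of all histories, so $x_0\in K\subset S_\delta$. Suppose that at a normal pair $(p,\xi)$, each $u\in U$ has some $\omega\in\Omega_\delta$ with $\xi\mT F(p,u,\omega)>0$. By compactness of $U$, there are points $\omega_1,\dots,\omega_I$, numbers $c,\varrho\in(0,1)$, and a Borel map $\iota:U\to\{1,\dots,I\}$ such that
\begin{equation}\label{e:reply}
\xi\mT F(x,u,\omega_{\iota(u)})\ge2c,\qquad\|x-p\|\le\varrho,\ u\in U.
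\end{equation}
Let $\Gamma\subset\Omega_\delta$ be a union of finitely many Lipschitz paths joining $\omega_1$ to each $\omega_i$. Let $M\ge c$ bound $\|F\|$ on $(S+\B)\times U\times\Gamma$. Fix $\tau>0$ with $4M\tau\le\min\{\varrho,\nu\}$.

Take a history on $[0,t]$ with $\|x(t)-p\|\le\varrho/2$. Extend $y$ by holding it at $x(t)$ after time $t$. This determines $u$ on $[t,t+\tau]$ before we choose $\omega$ there.

First move $\omega$ to $\omega_1$ on an initial subinterval, so short that the state moves by at most $c\tau/2$. Then keep $\omega$ in $\Gamma$, with $\omega(t')=\omega_{\iota(u(t'))}$ outside a set of small measure. This can be done with a finite rate: approximate the finitely valued function $\iota\circ u$ in measure by a step function, and replace its jumps by fast passages through $\Gamma$. If the subinterval and the exceptional set are small enough, \eqref{e:reply} gives
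\[
\xi\mT\big(x(t+\tau)-x(t)\big)\ge c\tau.
\]
Moreover, $\|x(t')-x(t)\|\le2M\tau\le\nu$ on $[t,t+\tau]$. The extension is therefore a history, and $x(t+\tau)\in K$.

Letting $x(t)\to p$ gives $z\in K$ with $\xi\mT(z-p)\ge c\tau$ and $\|z-p\|\le2M\tau$. For small $\tau$, this contradicts \eqref{e:prox}.

With a delay, the input on $[t,t+\tau]$ is already determined if $\tau\le\tau_0$. The same argument applies with $y=x$, omitting the restriction involving $\nu$.
\end{proof}

We next allow a finite rate bound $r$, under an additional regularity assumption.

\begin{assumption}\label{a:lip}
The sets $U$ and $\Theta$ are compact, and $f$ is Lipschitz on compact sets.
\end{assumption}

For given $\delta$, let $L\ge1$ bound $\|F\|$ and its Lipschitz constants in $x$, $u$, and $\omega$ on $(S+\B)\times U\times\Omega_\delta$. Call a finite set $U_0\subset U$ \emph{$\epsilon$-sufficient} if
\[
\min_{u\in U_0}\xi\mT F(x,u,\omega)\le\min_{u\in U}\xi\mT F(x,u,\omega)+\epsilon/4
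\]
for all $x\in S$, $\omega\in\Omega_\delta$, and unit vectors $\xi$. An $\epsilon/(4L)$-net of $U$ is $\epsilon$-sufficient and can be chosen with $O(\epsilon^{-m})$ points. If $f$ is affine in $u$ and $U$ is a polytope, the vertices of $U$ are $\epsilon$-sufficient for every $\epsilon$.

\begin{theorem}\label{t:product}
Let Assumption~\ref{a:lip} hold, $\nu>0$, and $0<\epsilon\le\min\{\delta,1\}$.
\begin{itemize}
\item[(i)] Suppose there are a frozen barrier of margin $\delta$ and an $\epsilon$-sufficient set of $N$ inputs. Then one sampled-data controller, independent of $r$, is $(\delta-\epsilon)$-safe at $(\nu,r)$ whenever
\begin{equation}\label{e:suff}
N\nu\,(r+1/\epsilon)\le\epsilon^2/(1120L^2).
\end{equation}
\item[(ii)] If there is a robust barrier of margin $\delta$ and $\nu\le\epsilon^3/(1120L^2)$, then a sample-and-hold static feedback is $(\delta-\epsilon)$-safe at $(\nu,\infty)$.
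\item[(iii)] Let $f$ be affine in $u$, let $U$ be convex, and let any two points of $\Omega_\delta$ be joined in $\Omega_\delta$ by a path of length at most $\bar\ell$. If some controller is $\delta$-safe at $(\nu,r)$, where
\begin{equation}\label{e:nec}
\nu r>4L^2\bar\ell/\epsilon,\qquad r>12L^3\bar\ell/\epsilon^3,
\end{equation}
then there is a robust barrier of margin $\delta-\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $K$ be the barrier. The controller runs consecutive rounds of length $T=14N\nu/\epsilon$. It samples $y$ with a period that divides $T$ and is at most $\nu/(L+1)$. By \eqref{e:suff},
\begin{equation}\label{e:small}
\nu+LT\le2LT\le\frac{\epsilon^2}{40L},\qquad LrT\le\frac{\epsilon}{80}.
\end{equation}

At the start $t_0$ of a round, let $p\in K$ be nearest to $y_0=y(t_0)$. If $\|y_0-p\|\le\epsilon/2$, apply any constant input. Otherwise apply the $N$ inputs in order. Let $\hat\psi$ be \eqref{e:psi} with $y$ in place of $x$. The current input, unless it is the last, is discarded at the first sample at which $\hat\psi$ exceeds its value at adoption by more than $2\nu$.

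We show by induction that each round starts with $\dist(x,K)\le\epsilon/2+\epsilon/40$. By \eqref{e:small}, this implies $\dist(x,K)<\epsilon$ throughout the round, and $\dist(y_0,K)<\epsilon$. If $\|y_0-p\|\le\epsilon/2$, the round ends with $\dist(x,K)\le\epsilon/2+\nu+LT$, as required.

Otherwise let $\xi=(y_0-p)/\|y_0-p\|$. By Lemma~\ref{l:aim}, one of the $N$ inputs, say $u^*$, satisfies
\[
\xi\mT F(y_0,u^*,\omega(t_0))\le-3\epsilon/4.
\]
During the round, $\|x-y_0\|\le\nu+LT$, so the unit vector along $x-p$ differs from $\xi$ by at most $4(\nu+LT)/\epsilon$. While $u^*$ is applied, \eqref{e:small} gives
\begin{align}
\frac{\mathrm d}{\mathrm dt}\|x-p\|&\le-\frac{3\epsilon}{4}+\Big(\frac{4L}{\epsilon}+L\Big)(\nu+LT)+LrT\nonumber\\
&\le-\epsilon/2.\label{e:radial}
\end{align}
Thus $\psi$ does not increase under $u^*$. Since $|\hat\psi-\psi|\le\nu$, the input $u^*$ is never discarded.

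Each earlier input raises $\psi$ by at most $5\nu$: at most $4\nu$ up to the last sample at which it is retained, and at most $\nu$ afterwards. Hence
\begin{align*}
\|x(t_0+T)-p\|&\le\|x(t_0)-p\|+5N\nu-\epsilon T/2\\
&\le\|x(t_0)-p\|-2\nu.
\end{align*}
Also, $\|x(t_0)-p\|\le\dist(x(t_0),K)+2\nu$. So the distance to $K$ at the end of the round is no larger than at its start, which completes the induction.

(ii) Repeat the proof with $N=1$. In each round with $\|y_0-p\|>\epsilon/2$, hold the single input given by the last assertion of Lemma~\ref{l:aim}. It works for every $\omega\in\Omega_{\delta-\epsilon}$, so the term $LrT$ is absent from \eqref{e:radial}.

(iii) Let $K\subset S_\delta$ be the closure of the set of end states of histories with rate at most $r$. We show that $K'=K+\epsilon\B\subset S_{\delta-\epsilon}$ is a robust barrier.

Let $(p',\xi)$ be a normal pair of $K'$, with associated $\ell$. Then $\dist(p'+\ell\xi,K)=\ell+\epsilon$. Some $p\in K$ has $\|p'-p\|\le\epsilon$, and equality in the triangle inequality forces $p'=p+\epsilon\xi$. Hence $(p,\xi)$ is a normal pair of $K$, and \eqref{e:prox} holds with $\epsilon$ in place of $\ell$.

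Suppose that each $u$ has some $(\theta,a,d)\in\Omega_{\delta-\epsilon}$ for which $\xi\mT F(p',u,(\theta,a,d))>0$. Then $\omega^*(u)=(\theta,a+\epsilon\xi,d+\epsilon\xi)\in\Omega_\delta$ satisfies
\[
\xi\mT F(p,u,\omega^*(u))>\epsilon.
\]
Let $\tau=\min\{\nu/L,\epsilon^2/(3L^2)\}$. By \eqref{e:nec}, $\epsilon\tau r>4L\bar\ell$.

Extend a history on $[0,t]$ by holding $y$ at $x(t)$. This determines the input on $[t,t+\tau]$, and hence its mean $\bar u\in U$. Move $\omega$ to $\omega^*(\bar u)$ at rate $r$, which takes time at most $\bar\ell/r<\tau$, and hold it there. The extension is a history because $L\tau\le\nu$. Since $F$ is affine in $u$,
\[
\int_t^{t+\tau}\xi\mT F(p,u(t'),\omega^*(\bar u))\,\mathrm dt'>\epsilon\tau.
\]
Letting $x(t)\to p$ gives $z\in K$ with $\|z-p\|\le L\tau$ and
\[
\xi\mT(z-p)\ge\epsilon\tau-L^2\tau^2-2L\bar\ell/r.
\]
By \eqref{e:prox}, the left side is at most $L^2\tau^2/(2\epsilon)$. Our choice of $\tau$ gives $L^2\tau^2(1+1/(2\epsilon))\le\epsilon\tau/2$. It follows that $\epsilon\tau r\le4L\bar\ell$, a contradiction.
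\end{proof}

\begin{corollary}
Under Assumption~\ref{a:lip}, $\lim_{\nu\downarrow0}\rho(\nu,\infty)=\rr$. Moreover, there is a plant-dependent constant $C$ such that, for all finite $\nu,r>0$,
\[
\rho(\nu,r)\ge\rf-C\big((\nu r)^{\frac1{m+2}}+\nu^{\frac1{m+3}}\big).
\]
If $f$ is affine in $u$, $U$ is a polytope, and $\Theta$ has finite path diameter, then
\begin{align*}
\rho(\nu,r)&\ge\rf-C\big((\nu r)^{1/2}+\nu^{1/3}\big),\\
\rho(\nu,r)&\le\rr+C\big((\nu r)^{-1}+r^{-1/3}\big).
\end{align*}
The last upper bound is the only statement that uses the path diameter.
\end{corollary}

\begin{proof}
Every margin is at most the diameter of $S$, so one $L$ and one $\bar\ell$ serve for all $\delta$. The limit follows from Theorems~\ref{t:collapse} and~\ref{t:product}(ii). For the inequalities, solve \eqref{e:suff} and \eqref{e:nec} for $\epsilon$, with $N=O(\epsilon^{-m})$ or $N$ constant. If the resulting $\epsilon$ exceeds $\min\{\delta,1\}$, the claim is trivial after enlarging $C$.
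\end{proof}

The next theorem shows that, in the range $r\ge1/\epsilon$, condition \eqref{e:suff} cannot be improved by more than a constant factor. This includes its dependence on $N$.

\begin{theorem}\label{t:sharp}
Let $0<\epsilon\le1/14$ and $N\ge48$. Take either
\begin{itemize}
\item[(a)] $U$ to be the probability simplex in $\R^N$, or
\item[(b)] $U=[0,1]^m$ and $N=\lfloor1/(2\epsilon)\rfloor^m$.
\end{itemize}
There is a scalar plant with $N+1$ parameters, affine in $u$ in case (a), that satisfies Assumptions~\ref{a:plant}--\ref{a:lip} with $L$ bounded by an absolute constant. It has a frozen barrier of margin $\epsilon$ and an $\epsilon$-sufficient set of $N$ inputs. Nevertheless, no feedback controller is even $0$-safe at $(\nu,r)$ if $0<\nu\le1/2$ and
\[
N\nu r\ge216\,\epsilon^2.
\]
\end{theorem}

\begin{proof}
In case (a), let $b_i(u)=u_i$. In case (b), let $b_i(u)=\max\{0,1-\|u-c_i\|/\epsilon\}$, where $c_1,\dots,c_N\in U$ are the centers of disjoint open balls of radius $\epsilon$. In both cases, $b_i\ge0$, $\sum_ib_i\le1$, and each $b_i$ attains the value $1$. Let $S=[-2,2]$, $x_0=0$, and
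\[
\dot x=\max\{0,-x-\tfrac12\}+\theta_0-\sum_{i=1}^N\theta_ib_i(u).
\]
Here $\theta_0\in[\epsilon,2\epsilon]$, and $(\theta_1,\dots,\theta_N)$ lies on the union of the edges of the simplex with vertices $6\epsilon\mathbf e_1,\dots,6\epsilon\mathbf e_N$, where $\mathbf e_i$ are the coordinate vectors. The Lipschitz constants are bounded by an absolute constant, and the $N$ maximizers of the $b_i$ form an $\epsilon$-sufficient set.

The set $K=[-1,1]$ is a frozen barrier of margin $\epsilon$. At $p=1$, some $\theta_i\ge3\epsilon$, and the input with $b_i(u)=1$ gives $F\le2\epsilon-3\epsilon+\epsilon=0$. At $p=-1$, every input gives $F\ge1/2-7\epsilon\ge0$.

Now give any controller the measurement $y(t)=\epsilon t$. This determines $u$ for all time. Let $T=N\nu/(24\epsilon)$, let $I_k=[(k-1)T,kT]$ for $k\ge1$, and let $I_0=\emptyset$. Since $\sum_ib_i\le1$, for each $k\ge0$ there is an index $i_k$ with
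\[
\int_{I_k\cup I_{k+1}}b_{i_k}(u(t))\,\mathrm dt\le2T/N.
\]
On $I_k$, move $(\theta_1,\dots,\theta_N)$ linearly from $6\epsilon\mathbf e_{i_{k-1}}$ to $6\epsilon\mathbf e_{i_k}$. Then
\[
\mu_k\triangleq\int_{I_k}\sum_i\theta_ib_i(u)\,\mathrm dt\le24\epsilon T/N=\nu.
\]
On $I_k$, let $\theta_0-\epsilon$ be the symmetric triangular pulse with integral $\mu_k$. Its height is $2\mu_k/T\le48\epsilon/N\le\epsilon$, and its slope is at most $2\epsilon/T$. The rate of $\theta$ is therefore at most
\[
\sqrt{72+4}\,\epsilon/T\le216\,\epsilon^2/(N\nu)\le r.
\]

The solution with the term $\max\{0,-x-\frac12\}$ omitted equals $y$ at the ends of each $I_k$, and differs from $y$ by at most $\mu_k\le\nu$ inside. It stays in $[-1/2,\infty)$, where the omitted term vanishes, so it solves the full equation. This gives a history with $x(3/\epsilon)\ge3-\nu>2$, which is unsafe.
\end{proof}

Case (a) with fixed $N$ shows that the exponent $1/2$ is sharp. Case (b) shows that $1/(m+2)$ is sharp, with a number of parameters that grows as $\epsilon\to0$.

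\section{Illustrative Example}

In this section, we evaluate the margins in closed form for a planar vehicle with an unknown actuator orientation and an unknown wind:
\[
\dot x=R(t)u+v(t),\qquad u\in[-1,1]^2.
\]
Here $R(t)$ is an arbitrary rotation matrix, $\|v(t)\|\le\bar v$ with $0<\bar v<1$, $S=\B$, and $x_0=0$. For every unit vector $\xi$,
\begin{align*}
\max_{\omega\in\Omega_\delta}\min_{u\in U}\xi\mT F&=-1+\bar v+\delta,\\
\min_{u\in U}\max_{\omega\in\Omega_\delta}\xi\mT F&=\bar v+\delta.
\end{align*}
Every nonempty compact set has a normal pair. Hence $\rf=1-\bar v$, attained by $K=\{0\}$, and there is no robust barrier of any margin.

First, suppose that the state is measured exactly. By Theorem~\ref{t:main}, the proposed controller keeps $\|x(t)\|<\epsilon$ for any prescribed $\epsilon\in(0,1-\bar v]$. It does so within the actuator limits and for every finite rate, even if the control directions rotate through full turns forever.

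Next, suppose that the measurement has any positive noise level or delay. By Theorem~\ref{t:collapse}, for each deterministic controller there is a parameter signal of finite rate, with an allowed measurement, that drives the state out of $S$.

Finally, fix $\delta\in(0,1-\bar v)$. Apply Theorem~\ref{t:product}(i) to the barrier of margin $1-\bar v$, with the four vertices of $U$ and $\epsilon=1-\bar v-\delta$. Apply Theorem~\ref{t:product}(iii) with $\epsilon=\delta$. Together they give constants $0<c_1<c_2$ such that, for all small $\nu$, a $\delta$-safe controller exists if $r\le c_1/\nu$, and none exists if $r\ge c_2/\nu$. The critical rate is thus inversely proportional to the sensor error.

\section{Conclusion}

In this paper, we characterized safety-critical adaptive control under a finite but unknown parameter rate, for compact safe and input sets and a parameter set connected by Lipschitz paths. With exact state measurements, the supremal margin is that of a controller that measures the parameter, and a frozen-parameter barrier condition determines it. With any noise or delay, deterministic controllers cannot exceed the robust margin. For Lipschitz plants with compact parameter sets, we bounded the loss of margin in terms of the product of noise level and rate, with exponents that are sharp in the worst case. The architecture takes the barrier set as given, and computing that set remains a separate task. Randomized controllers, partial state measurements, and the larger margins that a known small rate may permit are not characterized here.

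\end{document}
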